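\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[square]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist{itemsep=0em}
\setlist[enumerate]{label=(\roman*)}

\newcommand\R{\mathbb{R}}
\newcommand\TT{\mathcal{T}}
\newcommand\CC{\mathcal{C}}
\newcommand\one{\mathbf{1}}
\newcommand\dx{\,\mathrm{d}x}
\newcommand\dual[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Enhanced Second-Order Conditions
for the Optimal Control of the Obstacle Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the enhanced second-order sufficient
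conditions of Christof and Wachsmuth for Tikhonov regularized optimal control
of the obstacle problem. The setting is theirs: a bounded convex or $C^{1,1}$
domain of dimension at most three, an obstacle $\psi\in H^2$, and control
bounds with $u_a\le 0$ and $\max(0,-\Delta\psi)\le u_b$. Their theorem deduces
local quadratic growth or global optimality at a strongly stationary point from
a curvature condition on the objective, a lower bound on one multiplier, and a
pointwise condition that relates the control to $\Delta\psi$. The original
argument first reduces the problem to controls that have minimal norm among
those with the same state. We show that no reduction is needed, because the
inequality $(a+b)^2\ge 4ab$ yields the decisive estimate for all admissible
controls. In the local statement, we need the curvature condition only on the
critical cone.
\end{abstract}

\noindent\textbf{Keywords:} obstacle problem, optimal control, second-order
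condition, strong stationarity, quadratic growth, global optimality

\noindent\textbf{MSC:} 35J86, 49J40, 49K21

\section{Introduction}

The purpose of this paper is to simplify the derivation of second-order
sufficient conditions (SSC) for the optimal control problem
\begin{equation}
\label{eq:P}\tag{P}
\begin{aligned}
\text{Minimize}\quad & J(y,u):=j(y)+\frac\alpha2\|u\|_{L^2}^2\\
\text{w.r.t.}\quad & (y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\
\text{s.t.}\quad & y\in K,\quad \dual{-\Delta y-u}{w-y}\ge0\quad\forall w\in K\\
\text{and}\quad & u\in U_{ad}:=\{w\in L^2(\Omega)\mid u_a\le w\le u_b\},
\end{aligned}
\end{equation}
where $K:=\{w\in H_0^1(\Omega)\mid w\ge\psi\}$. Throughout, the data are as in
Assumption~\ref{ass:standing}. The solution map $S\colon u\mapsto y$ of the
variational inequality is in general only directionally differentiable. For
this reason, the expansion of the objective at a stationary point contains
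multiplier terms of indefinite sign, and the task is to bound these terms from
below.

The usual starting point is the strong stationarity system that goes back to
\citet{Mignot}. Under sign conditions on the dual variables, \citet{KW} derived
an SSC for local optimality from it. \citet{ADH} obtained global optimality
when the negative parts of the dual variables are dominated by suitable
multiples of the primal ones. Both results were extended to control constraints
in \citep[Theorem~3.3]{CW}. The analysis of \citet{CW} culminates in their
Theorem~6.1. It states that, if $\max(0,-\Delta\psi)\le u_b$, then the
condition on the adjoint state can be replaced by one that only concerns the
points where the control lies between $0$ and $-2\Delta\psi$ (or
$-(2+\delta)\Delta\psi$ with $\delta>0$ in the local case). The only proof of
this theorem known to us is the original one. There, one determines the control
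of minimal norm for each attainable state and shows that Bouligand stationary
controls are of this form \citep[Theorem~4.3]{CW}. One then proves that
quadratic growth along these ``partially optimal'' controls implies quadratic
growth along all controls \citep[Corollary~4.4]{CW}. Finally, one estimates the
objective by means of the explicit formulas for the partially optimal controls
and their multipliers.

In the present paper, we prove both parts of \citep[Theorem~6.1]{CW} without
this reduction and without additional hypotheses. The idea is as follows. Let
$(\bar y,\bar u)$ be strongly stationary, and let $(y,u)$ be any feasible pair
with multiplier $\lambda=-\Delta y-u$. The troublesome term in the expansion of
$J$ is the integral of $-\alpha\bar u\lambda$ over the new contact set
$\{y=\psi<\bar y\}$. On this set, $u=-\Delta\psi-\lambda$, and hence
\begin{equation}
\label{eq:idea}
(u-\bar u)^2=\big((\bar u+\Delta\psi)+\lambda\big)^2
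\ge 4(\bar u+\Delta\psi)\lambda .
\end{equation}
The Tikhonov term $\frac\alpha2(u-\bar u)^2$ therefore absorbs
$-\alpha\bar u\lambda$ wherever $\bar u\ge-2\Delta\psi$, and there is nothing to
absorb where $\bar u\le0$. We also avoid the theorem on quasi-everywhere
vanishing Sobolev functions that enters through \citep[Lemma~3.2]{CW}. In its
place, we use that the minimum of two elements of $K$ belongs to $K$.

The frame around \eqref{eq:idea} is not new. The expansion of $J$ is common to
the works cited above, the argument by contradiction follows \citet{KW}, and
the use of the Poincar\'e constant follows \citet{ADH}. From \citet{CW}, we
take the splitting of $y-\bar y$ into its positive and negative parts, the
treatment of shrinking contact sets in the weak limit, and the idea of using
the bound on $u_b$ to construct an admissible test control. We do not use any
of their results. Their reformulation of \eqref{eq:P} as a state-constrained
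problem is of independent interest and is not reproved here.

The paper is organized as follows.

Section~\ref{sec:prelim} fixes the setting and states the classical facts about
the obstacle problem on which we rely.

Section~\ref{sec:estimates} contains two estimates, the second of which is
based on \eqref{eq:idea}.

In Section~\ref{sec:enhanced}, we prove the main result,
Theorem~\ref{th:main}.

Section~\ref{sec:compat} shows that \citep[Theorem~3.3]{CW} follows from the
same lemmas in a few lines.

Finally, Section~\ref{sec:example} gives an example in which the threshold
$-2\Delta\psi$ of the global statement is sharp. The last two sections are not
needed for the main result.

\section{Notation, Standing Assumptions and Preliminaries}
\label{sec:prelim}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of
$L^2(\Omega)$, $\|\cdot\|_A$ for the norm of $L^2(A)$, and
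$\dual{\cdot}{\cdot}$ for the pairing of $H^{-1}(\Omega)$ and $H_0^1(\Omega)$.
Relations between functions hold almost everywhere, and relations between
subsets of $\Omega$ hold up to null sets. We put $w_+:=\max(0,w)$ and
$w_-:=\min(0,w)$, so that $w=w_++w_-$. The tangent cone $\TT_L(w)$ of a convex
set $L$ is the closure of $\R^+(L-w)$, taken in $H_0^1(\Omega)$ for $L=K$ and in
$L^2(\Omega)$ for $L=U_{ad}$. The kernel of a functional $\lambda$ is denoted by
$\lambda^\perp$, and $j''(y)w^2$ stands for $j''(y)(w,w)$.

\begin{assumption}[Standing Assumptions]\label{ass:standing}~
\begin{itemize}
\item The domain $\Omega\subset\R^d$, $d\le3$, is bounded, and convex or of
class $C^{1,1}$.
\item The function $j\colon H_0^1(\Omega)\to\R$ is of class $C^2$ and bounded
from below, and $\alpha>0$.
\item The obstacle $\psi$ belongs to $H^2(\Omega)$, and $K$ is not empty.
\item The bounds $u_a\colon\Omega\to[-\infty,0]$ and
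$u_b\colon\Omega\to[0,\infty]$ are measurable.
\end{itemize}
\end{assumption}

All that we need to know about the obstacle problem is contained in:

\begin{theorem}[Classical Properties of the Solution Map]\label{th:classical}
For each $u\in L^2(\Omega)$, the variational inequality in \eqref{eq:P} has a
unique solution $y=S(u)$. With $\lambda:=-\Delta y-u$ and a constant $C$ that
does not depend on the controls, the following holds:
\begin{enumerate}
\item $\|S(u_1)-S(u_2)\|_{H^1}\le C\|u_1-u_2\|_{H^{-1}}$ for all
$u_1,u_2\in L^2(\Omega)$.
\item $y\in H^2(\Omega)$, $\|y\|_{H^2}\le C(\|u\|+\|\Delta\psi\|)$, and
\begin{equation}
\label{eq:lambda}
\lambda\ge0,\qquad \lambda=0\ \text{ in }\{y>\psi\},\qquad
\lambda=-\Delta\psi-u\ \text{ in }\{y=\psi\}.
\end{equation}
\item For $h\in L^2(\Omega)$, the limit
$\zeta=S'(u;h):=\lim_{t\searrow0}(S(u+th)-S(u))/t$ exists in $H_0^1(\Omega)$.
It belongs to $\TT_K(y)\cap\lambda^\perp$ and satisfies
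\begin{equation}
\label{eq:derivative}
\dual{-\Delta\zeta-h}{\zeta}=0,\qquad
\dual{-\Delta\zeta-h}{w}\ge0\quad\forall w\in\TT_K(y)\cap\lambda^\perp .
\end{equation}
\end{enumerate}
\end{theorem}

For the unique solvability and (i), see \citep[Theorem~II.2.1]{KS}. Part (ii)
is the regularity theory of \citep[Section~IV.2]{KS}, combined with the
$H^2$-estimates for the Poisson equation in
\citep[Theorem~9.15, Lemma~9.17]{GT} and \citep[Theorem~3.2.1.2]{Grisvard}. The
last formula in \eqref{eq:lambda} holds because the first and second
derivatives of $y-\psi$ vanish in $\{y=\psi\}$, see \citep[Lemma~7.7]{GT}. Part
(iii) is the differentiability theorem of \citet{Mignot}, with the variational
inequality for $\zeta$ written as a complementarity system. Since $H^2(\Omega)$
embeds compactly into $L^\infty(\Omega)$, parts (i) and (ii) show that $S$ is
continuous from $L^2(\Omega)$ to $L^\infty(\Omega)$.

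\begin{definition}[Strong Stationarity]
Let $\bar u\in U_{ad}$, $\bar y:=S(\bar u)$ and
$\bar\lambda:=-\Delta\bar y-\bar u$. We call $\bar u$ strongly stationary if
there are $\bar p\in H_0^1(\Omega)$, $\bar\nu\in L^2(\Omega)$ and
$\bar\eta\in H^{-1}(\Omega)$ with
\begin{subequations}
\label{eq:stat}
\begin{gather}
j'(\bar y)=-\Delta\bar p+\bar\eta,\qquad \bar\nu=\alpha\bar u+\bar p,
\label{eq:stat-equations}\\
\bar p\in\TT_K(\bar y)\cap\bar\lambda^\perp,
\label{eq:stat-p}\\
\dual{\bar\eta}{w}\ge0\quad\forall w\in\TT_K(\bar y)\cap\bar\lambda^\perp,
\label{eq:stat-eta}\\
(\bar\nu,h)\ge0\quad\forall h\in\TT_{U_{ad}}(\bar u).
\label{eq:stat-nu}
\end{gather}
\end{subequations}
\end{definition}

From now on, $\bar u$ is a strongly stationary control, and
$\bar y,\bar\lambda,\bar p,\bar\nu,\bar\eta$ are as in this definition. By
\eqref{eq:stat-equations}, all $w\in H_0^1(\Omega)$ and $h\in L^2(\Omega)$
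satisfy
\begin{equation}
\label{eq:first-order}
\dual{j'(\bar y)}{w}+\alpha(\bar u,h)
=\dual{-\Delta w-h}{\bar p}+\dual{\bar\eta}{w}+(\bar\nu,h).
\end{equation}
On the contact set of $\bar y$, we only need the following inequalities.

\begin{lemma}[Signs on the Contact Set]\label{lem:signs}
In $\{\bar y=\psi\}$, we have $\bar p\ge0$, $\bar u\le0$ and
$\bar\lambda\ge(-\Delta\psi)_+$.
\end{lemma}

\begin{proof}
The elements of $\R^+(K-\bar y)$ are non-negative in $\{\bar y=\psi\}$, and
$\bar p$ is a limit of such elements. Let $A:=\{\bar y=\psi,\ \bar u>0\}$. Since
$\bar u-\one_A\bar u\in U_{ad}$, condition \eqref{eq:stat-nu} gives
$0\ge\int_A(\alpha\bar u+\bar p)\bar u\dx\ge\alpha\|\bar u\|_A^2$. So $A$ is a
null set. The last claim now follows from \eqref{eq:lambda}.
\end{proof}

\section{Estimates for Arbitrary Admissible Controls}
\label{sec:estimates}

For a control $u\in U_{ad}$ with state $y$ and multiplier $\lambda$, we use the
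abbreviations
\[
v:=u-\bar u,\qquad z:=y-\bar y,\qquad \xi:=\lambda-\bar\lambda=-\Delta z-v,
\qquad N:=\{y=\psi<\bar y\},
\]
as well as $D(u):=J(y,u)-J(\bar y,\bar u)$ and
\[
R(z):=j(y)-j(\bar y)-\dual{j'(\bar y)}{z}
=\int_0^1(1-s)\,j''(\bar y+sz)z^2\,\mathrm{d}s .
\]
In $N$, we have $z=\psi-\bar y<0$, and thus
\begin{equation}
\label{eq:N}
N\subset\{0<\bar y-\psi\le\|z\|_{L^\infty}\}.
\end{equation}
Moreover, $z>0$ implies $y>\psi$, and $z<0$ implies $\bar y>\psi$. By
\eqref{eq:lambda}, this yields $\lambda z_+=\bar\lambda z_-=0$ and
\begin{equation}
\label{eq:xi}
(\xi,z_+)=-(\bar\lambda,z_+),\qquad
(\xi,z_-)=(\lambda,z_-)=-\int_N(\bar y-\psi)\lambda\dx .
\end{equation}
We first expand the objective and remove the multiplier $\bar\eta$.

\begin{lemma}[Expansion of the Objective]\label{lem:expansion}
Suppose that $\bar\eta+\beta\bar\lambda\ge0$ in $H^{-1}(\Omega)$ for some
$\beta\ge0$. Then, every $u\in U_{ad}$ satisfies
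\[
D(u)\ge R(z)+\beta(\xi,z_+)+\frac\alpha2\|v\|^2+(\bar p,\lambda)+(\bar\nu,v).
\]
\end{lemma}

\begin{proof}
From \eqref{eq:first-order} with $(w,h)=(z,v)$ and from
$(\bar p,\bar\lambda)=0$, we get
\[
D(u)=R(z)+\dual{\bar\eta}{z}+\frac\alpha2\|v\|^2+(\bar p,\lambda)+(\bar\nu,v).
\]
Since $\bar y+z_-=\min(y,\bar y)\in K$ and $\bar\lambda z_-=0$, condition
\eqref{eq:stat-eta} gives $\dual{\bar\eta}{z_-}\ge0$. Hence,
$\dual{\bar\eta}{z}\ge\dual{\bar\eta}{z_+}\ge-\beta(\bar\lambda,z_+)
=\beta(\xi,z_+)$.
\end{proof}

The next lemma deals with the last two terms. It takes the place of the
reduction to partially optimal controls.

\begin{lemma}[Absorption by the Tikhonov Term]\label{lem:absorption}
Suppose that $-\Delta\psi\le u_b$. Let $\delta\ge0$ and put
\[
\theta:=\frac{2+\delta}{2+2\delta},\qquad
E_\delta:=\{0<\bar u<-(2+\delta)\Delta\psi\}.
\]
Then, every $u\in U_{ad}$ satisfies
\[
(\bar p,\lambda)+(\bar\nu,v)
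\ge-\frac{\alpha\theta}{2}\|v\|_N^2-\alpha\int_{N\cap E_\delta}\bar u\lambda\dx .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lambda}, the function $u+\lambda$ is not smaller than $u$, and at
almost every point it equals $u$ or $-\Delta\psi$. So $u+\lambda\in U_{ad}$, and
\eqref{eq:stat-nu} gives $(\bar\nu,v+\lambda)\ge0$. Outside of $N$, we have
$\lambda=0$ or $\bar y=\psi$, and thus $\bar u\lambda\le0$ by
Lemma~\ref{lem:signs}. Therefore,
\[
(\bar p,\lambda)+(\bar\nu,v)
=(\bar\nu,v+\lambda)-\alpha(\bar u,\lambda)
\ge-\alpha\int_N\bar u\lambda\dx .
\]
It remains to show that $2\bar u\lambda\le\theta v^2$ in $N\setminus E_\delta$.
This is clear where $\bar u\le0$. At the other points of $N\setminus E_\delta$,
we have $\bar u\ge-(2+\delta)\Delta\psi$, which is the same as
$\bar u\le2\theta(\bar u+\Delta\psi)$. Since $u=-\Delta\psi-\lambda$ in $N$, we
conclude that
\[
2\bar u\lambda\le4\theta(\bar u+\Delta\psi)\lambda
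\le\theta(\bar u+\Delta\psi+\lambda)^2=\theta v^2 .\qedhere
\]
\end{proof}

\section{Enhanced Second-Order Conditions}
\label{sec:enhanced}

Let $\CC$ be the critical cone, i.e., the set of all
$h\in\TT_{U_{ad}}(\bar u)$ with
\[
\dual{-\Delta S'(\bar u;h)-h}{\bar p}=\dual{\bar\eta}{S'(\bar u;h)}
=(\bar\nu,h)=0 .
\]
The local results use the curvature condition
\begin{equation}
\label{eq:local-curvature}
j''(\bar y)S'(\bar u;h)^2+\alpha\|h\|^2>0\qquad\forall h\in\CC\setminus\{0\}.
\end{equation}
Their conclusion is local quadratic growth: there are $c,\varepsilon>0$ such
that
\begin{equation}
\label{eq:growth}
J(S(u),u)\ge J(\bar y,\bar u)+\frac c2\|u-\bar u\|^2
\qquad\forall u\in U_{ad}\text{ with }\|u-\bar u\|\le\varepsilon .
\end{equation}
We isolate the customary compactness argument, cf.\ \citep{KW,CW}.

\begin{lemma}[Criterion for Quadratic Growth]\label{lem:growth}
Suppose that \eqref{eq:local-curvature} holds, and that there are $\beta\ge0$,
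$\gamma>0$ and $\theta\in[0,1)$ such that
\begin{equation}
\label{eq:lower-bound}
D(u)\ge R(z)+\beta(\xi,z)+\frac\alpha2\big(\|v\|^2-\theta\|v\|_N^2\big)
\end{equation}
for all $u\in U_{ad}$ with $\|z\|_{L^\infty}<\gamma$. Then, \eqref{eq:growth}
holds with some $c,\varepsilon>0$.
\end{lemma}

\begin{proof}
Otherwise, there are $u_n\in U_{ad}$, with associated $v_n,z_n,\xi_n,N_n$, such
that $0<t_n:=\|v_n\|\to0$ and $D(u_n)<t_n^2/n$. Along a subsequence,
$h_n:=v_n/t_n$ converges weakly in $L^2(\Omega)$, and hence strongly in
$H^{-1}(\Omega)$, to some $h\in\TT_{U_{ad}}(\bar u)$ with $\|h\|\le1$. By
Theorem~\ref{th:classical}(i) and (iii), $z_n/t_n\to\zeta:=S'(\bar u;h)$ in
$H_0^1(\Omega)$.

Dividing $D(u_n)<t_n^2/n$ by $t_n$ and passing to the limit gives
$\dual{j'(\bar y)}{\zeta}+\alpha(\bar u,h)\le0$. For $w=\zeta$, the three terms
on the right of \eqref{eq:first-order} are non-negative by
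Theorem~\ref{th:classical}(iii) and \eqref{eq:stat}. So all of them vanish,
i.e., $h\in\CC$.

Next, we divide \eqref{eq:lower-bound} by $t_n^2/2$. This inequality applies to
$u_n$ for large $n$, because $\|z_n\|_{L^\infty}\to0$. Using $\|h_n\|=1$, we get
\[
\frac2n>\frac{2R(z_n)}{t_n^2}+2\beta\frac{(\xi_n,z_n)}{t_n^2}
+\alpha(1-\theta)+\alpha\theta\|h_n\|_{\Omega\setminus N_n}^2 .
\]
The first term on the right tends to $j''(\bar y)\zeta^2$. The second tends to
$2\beta\dual{-\Delta\zeta-h}{\zeta}$, which is zero by \eqref{eq:derivative}. By
\eqref{eq:N}, the measure of $N_n$ tends to zero, so that
$|(\one_{N_n}h_n,w)|\le\|w\|_{N_n}\to0$ for all $w\in L^2(\Omega)$. Thus,
$\one_{\Omega\setminus N_n}h_n$ converges weakly to $h$ as well, and the weak
lower semicontinuity of the norm yields
\[
0\ge j''(\bar y)\zeta^2+\alpha(1-\theta)+\alpha\theta\|h\|^2
\ge j''(\bar y)\zeta^2+\alpha\|h\|^2 .
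\]
By \eqref{eq:local-curvature}, this forces $h=0$ and $\zeta=0$. The first
inequality then reads $0\ge\alpha(1-\theta)$, which is false.
\end{proof}

For the global results, let $\omega>0$ be the largest constant with
$\|\nabla w\|^2\ge\omega\|w\|^2$ for all $w\in H_0^1(\Omega)$. The curvature
condition now involves two numbers $\beta$ and $\mu$ and reads
\begin{subequations}
\label{eq:global-curvature}
\begin{gather}
j''(y)w^2\ge\mu\|w\|^2\qquad\forall y\in K,\ w\in K-\bar y,
\label{eq:convexity}\\
\mu+2\beta\omega-\frac{\beta^2}{\alpha}\ge0 .
\label{eq:constants}
\end{gather}
\end{subequations}
We can now prove the main result.

\begin{theorem}[Enhanced SSC of Christof and Wachsmuth]\label{th:main}
Let Assumption~\ref{ass:standing} hold, let $\max(0,-\Delta\psi)\le u_b$, and
let $\bar u$ be strongly stationary. Suppose that $\beta\ge0$ satisfies
\begin{equation}
\label{eq:eta-condition}
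\bar\eta+\beta\,\one_{\{\bar y=\psi\}}\max(0,-\Delta\psi)\ge0
\quad\text{in }H^{-1}(\Omega).
\end{equation}
\begin{enumerate}
\item Assume that \eqref{eq:local-curvature} holds and that, for some
$\gamma,\delta>0$,
\begin{equation}
\label{eq:local-control}
\alpha\bar u\le\beta(\bar y-\psi)\quad\text{in }
\{0<\bar y-\psi<\gamma,\ \ 0<\bar u<-(2+\delta)\Delta\psi\}.
\end{equation}
Then, $\bar u$ is a local solution of \eqref{eq:P}, and \eqref{eq:growth} holds
with some $c,\varepsilon>0$.
\item Assume that \eqref{eq:global-curvature} holds with some $\mu\ge0$ and that
\begin{equation}
\label{eq:global-control}
\bar u\notin(0,-2\Delta\psi)\quad\text{in }\{\bar y>\psi,\ \Delta\psi<0\}.
\end{equation}
Then, $\bar u$ is a global solution of \eqref{eq:P}. It is the only one if
$\mu>0$ and \eqref{eq:constants} is strict.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\delta:=0$ in case (ii), and let $\theta$ and $E_\delta$ be as in
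Lemma~\ref{lem:absorption}. By \eqref{eq:eta-condition} and
Lemma~\ref{lem:signs}, we have $\bar\eta+\beta\bar\lambda\ge0$.
Lemmas~\ref{lem:expansion} and~\ref{lem:absorption} therefore give, for all
$u\in U_{ad}$,
\begin{equation}
\label{eq:combined}
D(u)\ge R(z)+\beta(\xi,z_+)+\frac\alpha2\big(\|v\|^2-\theta\|v\|_N^2\big)
-\alpha\int_{N\cap E_\delta}\bar u\lambda\dx .
\end{equation}

Ad (i): If $\|z\|_{L^\infty}<\gamma$, then \eqref{eq:N},
\eqref{eq:local-control} and \eqref{eq:xi} imply
\[
-\alpha\int_{N\cap E_\delta}\bar u\lambda\dx
\ge-\beta\int_N(\bar y-\psi)\lambda\dx=\beta(\xi,z_-).
\]
So \eqref{eq:lower-bound} holds. Since $\delta>0$, we have $\theta<1$, and
Lemma~\ref{lem:growth} applies.

Ad (ii): Here, $\theta=1$, and $N\cap E_0$ is a null set by
\eqref{eq:global-control}. From \eqref{eq:convexity} and the convexity of $K$,
we get $2R(z)\ge\mu\|z\|^2$. Further, $\xi=-\Delta z-v$ gives
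\[
(\xi,z_+)=\|\nabla z_+\|^2-(v,z_+)\ge\omega\|z_+\|^2-(v,z_+).
\]
We insert these bounds into \eqref{eq:combined} and complete the square. As
$z_+=0$ in $N$, the result is
\[
2D(u)\ge\mu\|z_-\|^2
+\Big(\mu+2\beta\omega-\frac{\beta^2}{\alpha}\Big)\|z_+\|^2
+\alpha\Big\|v-\frac\beta\alpha z_+\Big\|_{\Omega\setminus N}^2\ge0 .
\]
Hence, $\bar u$ is a global solution. If the first two coefficients are
positive and $D(u)=0$, then $z=0$. In this case, $N$ is a null set, and the
last term yields $v=0$.
\end{proof}

We add two comments on the statement.

\begin{remark}~
\begin{itemize}
\item Theorem~\ref{th:main} contains \citep[Theorem~6.1]{CW}. There, the
inequality in \eqref{eq:local-curvature} is required for all non-zero
$h\in\TT_{U_{ad}}(\bar u)$ with $\dual{\bar\eta}{S'(\bar u;h)}=0$, and these
directions include $\CC\setminus\{0\}$. The other hypotheses and the
conclusions agree. (We have omitted the restriction $\Delta\psi<0$ from the set
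in \eqref{eq:local-control}, where it holds automatically.)
\item The hypothesis $-\Delta\psi\le u_b$ is used exactly once, namely to ensure
that $u+\lambda=-\Delta y$ is an admissible control.
\end{itemize}
\end{remark}

\section{SSC Involving the Adjoint State}
\label{sec:compat}

If $\bar p$ itself is bounded from below by a multiple of $\psi-\bar y$, then
neither Lemma~\ref{lem:absorption} nor the hypothesis $-\Delta\psi\le u_b$ is
needed. This gives \citep[Theorem~3.3]{CW}:

\begin{theorem}[SSC with a Lower Bound on the Adjoint State]
Let Assumption~\ref{ass:standing} hold, let $\bar u$ be strongly stationary, and
let $\bar\eta+\beta\bar\lambda\ge0$ in $H^{-1}(\Omega)$ for some $\beta\ge0$.
\begin{enumerate}
\item If \eqref{eq:local-curvature} holds and
$\bar p+\beta(\bar y-\psi)\ge0$ in $\{0<\bar y-\psi<\gamma\}$ for some
$\gamma>0$, then \eqref{eq:growth} holds with some $c,\varepsilon>0$.
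\item If \eqref{eq:global-curvature} holds with some $\mu\in\R$ and
$\bar p+\beta(\bar y-\psi)\ge0$ in $\Omega$, then $\bar u$ is a global solution
of \eqref{eq:P}. If, in addition, \eqref{eq:constants} is strict, then
\eqref{eq:growth} holds with some $c>0$ and $\varepsilon=\infty$, and the global
solution is unique.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u\in U_{ad}$, with $\|z\|_{L^\infty}<\gamma$ in case (i). By
\eqref{eq:stat-nu}, Lemma~\ref{lem:signs}, \eqref{eq:N} and \eqref{eq:xi},
\[
(\bar p,\lambda)+(\bar\nu,v)\ge\int_N\bar p\lambda\dx
\ge-\beta\int_N(\bar y-\psi)\lambda\dx=\beta(\xi,z_-).
\]
Lemma~\ref{lem:expansion} thus gives \eqref{eq:lower-bound} with $\theta=0$, and
(i) follows from Lemma~\ref{lem:growth}. In case (ii), we use
$(\xi,z)\ge\omega\|z\|^2-(v,z)$ as in \citep[Theorem~3.2]{ADH} and obtain
\[
2D(u)\ge\int_\Omega(\mu+2\beta\omega)z^2-2\beta zv+\alpha v^2\dx .
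\]
The quadratic form in the integral is positive semidefinite by
\eqref{eq:constants}, and positive definite if \eqref{eq:constants} is strict.
\end{proof}

\section{Counterexample: Sharpness of the Factor Two}
\label{sec:example}

We close with an example in which \eqref{eq:idea} becomes an equality at the
threshold. Let $u_a=-\infty$ and $u_b=\infty$, and let $\psi>0$ be the first
Dirichlet eigenfunction of $\Omega$, so that $-\Delta\psi=\omega\psi$, with
$\|\psi\|=1$. For $s\in(1,2]$, define
\[
\bar y:=s\psi,\qquad \bar u:=-s\Delta\psi,\qquad
j(y):=\alpha s\omega^2\varphi\big((y,\psi)\big),\qquad
\varphi(t):=-t+(t-2)_+^3 .
\]
The function $j$ is convex, of class $C^2$ and bounded from below. We have
$\bar y=S(\bar u)$ and $\bar\lambda=0$. The function $\bar p:=-\alpha\bar u$
satisfies $-\Delta\bar p=j'(\bar y)$ and is a positive multiple of
$\psi-\bar y\in K-\bar y$. Hence, \eqref{eq:stat} holds with $\bar\nu=0$ and
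$\bar\eta=0$. For $\mu:=0$ and $\beta:=\alpha\omega$, the conditions
\eqref{eq:eta-condition} and \eqref{eq:global-curvature} are satisfied, and
\eqref{eq:constants} is strict. On the other hand, $S(0)=\psi$ and
\[
J(\psi,0)-J(\bar y,\bar u)=\frac{\alpha\omega^2}{2}\,s(s-2).
\]
For $s<2$, the control $\bar u=-s\Delta\psi$ is therefore not a global solution.
So the factor $2$ in \eqref{eq:global-control} cannot be replaced by a smaller
one. For $s=2$, Theorem~\ref{th:main}(ii) applies, and both $\bar u$ and $0$ are
global solutions. So the hypothesis $\mu>0$ cannot be dropped from the
uniqueness statement.

\end{document}
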